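# Necessary optimality conditions for a fractional multiobjective optimization problem with coupled numerators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fractional multiobjective problem with locally Lipschitz set-valued data. Gadhi, Hamdaoui, El Idrissi and Rahou treated numerators ranging over a product of subsets of the line. Here they range over any set, bounded below, whose closed upper hull is convex; the denominators remain uncoupled. Under the Abadie constraint qualification we prove a Karush–Kuhn–Tucker rule at every weak local Pareto minimal point, in terms of convexificators of truncated support functions. It contains a corrected form of their theorem. We then prove the rule for the Clarke subdifferentials of the ordinary support functions, without Dien's semicontinuity hypothesis, whenever the supporting weights outside a fixed meagre set are dense among all supporting weights. For points with a single supporting weight, we show that the sets of weights at which this rule can fail are exactly those satisfying a countable porosity condition. With two objectives they are null, and countable if there are no constraints. With three or more objectives they can have full measure, even without constraints.

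**Mathematics Subject Classification.** 90C32, 90C46, 90C29, 49J52, 49J53.

**Keywords.** Convexificators, fractional optimization, set-valued optimization, support functions, porosity, Nikodym sets.

## 1. Introduction

Optimality conditions for set-valued objectives have been expressed through tangent derivatives [4], through normal cones and coderivatives [2, 12, 20], and through support functions. The last approach goes back to Dien [6, 7]. It replaces a mapping by real functions $x\mapsto\sigma(\alpha,x)$, one for each weight $\alpha$. In Dien's work, and in later work such as [5], the subdifferential of $\sigma(\alpha,\cdot)$ at $x$ is assumed to be upper semicontinuous jointly in $(\alpha,x)$. Without that hypothesis, results such as [3, Thm. 2.8.2] use larger sets, obtained by taking limits in $\alpha$ as well as in $x$. Gadhi, Hamdaoui, El Idrissi and Rahou [11] do not meet this difficulty. The numerators of their fractional problem vary independently of each other, so finitely many support functions suffice. We remove this independence.

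Let $I=\{1,\dots,n\}$. Let $F:\mathbb R^p\rightrightarrows\mathbb R^n$ and $G_i:\mathbb R^p\rightrightarrows\mathbb R$, $i\in I$, be locally Lipschitz mappings with nonempty values, and let
$$C=\{x\in\mathbb R^p:\ \varphi_j(x)\le0\ (j\in J),\quad \psi_l(x)=0\ (l\in J')\},$$
where $J$ and $J'$ are finite. We assume throughout that:

- $F(x)$ is bounded below and $G_i(x)$ is bounded above, for every $x$;
- $F(x)\subset\mathbb R^n_+$ and $G_i(x)\subset(0,\infty)$, for $x\in C$;
- the closed upper hull $F_+(x)=\operatorname{cl}(F(x)+\mathbb R^n_+)$ is convex, for every $x$.

Our problem is
$$(P):\quad\min_x H(x)\ \text{ subject to }x\in C,\qquad H(x)=\Big\{\Big(\frac{y_1}{z_1},\dots,\frac{y_n}{z_n}\Big):\ y\in F(x),\ z_i\in G_i(x)\Big\}.$$
The problem of [11] is the case $F=F_1\times\dots\times F_n$, in which the convexity assumption holds automatically. A pair $(\bar x,\bar h)$ with $\bar x\in C$ and $\bar h\in H(\bar x)$ is a *weak local Pareto minimal point* if $H(x)\cap(\bar h-\operatorname{int}\mathbb R^n_+)=\emptyset$ for all $x\in C$ near $\bar x$.

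Theorem 3.4 of [11] states a multiplier rule in terms of convexificators [9, 15] under a Guignard qualification. As printed, it is not correct (Example 3.2). The reason is the known gap between scalar and multiobjective problems [1]; the weakest qualifications for smooth objectives are described in [13, 19]. We therefore use the Abadie qualification, as in [14], which cannot be weakened here (Remark 3.8). An erratum to [11] exists, but its text was not available to us. We refer to the original version and claim no priority for the correction.

Under the Abadie qualification we obtain the following results.

1. A rule with convexificators of truncated support functions holds at every weak local Pareto minimal point (Theorem 3.5). For product data it is the inclusion of [11] (Corollary 3.6).
2. For Clarke subdifferentials, neither truncation nor Dien's hypothesis is needed, provided that a dense set of the supporting weights avoids a *thin* set depending only on $F$ (Theorem 3.7). Thin sets are defined by a porosity condition and are meagre.
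3. No smaller class of exceptional sets will do. For $n\ge2$ and any thin set there is a problem for which the rule fails at each of its weights (Theorem 4.3).
4. For unconstrained problems with $n=2$, the exceptional weights form a countable set, and every countable set can be covered. For $n\ge3$ they can have full measure (Theorems 3.7 and 4.4).

The first result adapts the usual separation argument. The other three are the main contribution, and we know of no earlier description of these exceptional sets.

Section 2 collects the tools. Section 3 proves the optimality conditions, Section 4 proves their sharpness, and Section 5 concludes.

## 2. Preliminaries

The space $\mathbb R^p$ carries the Euclidean norm $|\cdot|$, and the image space $\mathbb R^n$ carries the maximum norm $\|\cdot\|_\infty$. We write $\operatorname{conv}D$, $\operatorname{cone}D$ and $D^-$ for the convex hull of $D$, the convex cone generated by $D\cup\{0\}$, and the negative polar of $D$. The contingent cone to $C$ at $\bar x$ is
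$$T(C,\bar x)=\{d:\ \liminf_{t\searrow0}\operatorname{dist}(\bar x+td,C)/t=0\}.$$

Let $\Delta=\{\alpha\in\mathbb R^n_+:\sum_i\alpha_i=1\}$ and $\mathbf 1=(1,\dots,1)$. Dropping the last coordinate identifies $\Delta$ with a convex body in $[0,1]^{n-1}$. Distance and measure on $\Delta$ come from this identification, and topological notions are relative to $\Delta$.

**Definition 2.1** ([9]). A closed set $\partial^*f(x)\subset\mathbb R^p$ is an *upper semi-regular convexificator* (USRCF) of $f$ at $x$ if
$$f^+(x;d):=\limsup_{t\searrow0}\frac{f(x+td)-f(x)}t\le\sup_{x^*\in\partial^*f(x)}\langle x^*,d\rangle\qquad\text{for all }d\in\mathbb R^p.$$

For a locally Lipschitz $f$, the Clarke subdifferential $\partial^\circ f(x)$ is the compact convex set whose support function is [3]
$$f^\circ(x;d)=\limsup_{x'\to x,\ t\searrow0}\frac{f(x'+td)-f(x')}t .$$

The support functions of the data are
$$\sigma_\alpha(x)=\sigma(\alpha,x)=\inf_{y\in F(x)}\langle\alpha,y\rangle\quad(\alpha\in\Delta),\qquad\xi_i(x)=\sup G_i(x).$$

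**Proposition 2.2.**

(a) *The function $\sigma$ is concave and continuous in $\alpha$, and locally Lipschitz in $x$ uniformly in $\alpha$. Each $\xi_i$ is locally Lipschitz.*

(b) *Let $f:\Delta\times\mathbb R^p\to[0,\infty)$ be concave and continuous in $\alpha$, and Lipschitz in $x$ uniformly in $\alpha$. Then*
$$F(x)=\{y:\langle\alpha,y\rangle\ge f(\alpha,x)\text{ for all }\alpha\in\Delta\}$$
*defines a Lipschitz mapping with nonempty closed convex values in $\mathbb R^n_+$, and its support function is $f$.*

*Proof.* (a) As a finite infimum of linear functions, $\sigma(\cdot,x)$ is concave and upper semicontinuous. It is lower semicontinuous because $\Delta$ is a polytope [18, Thm. 10.2]. The Lipschitz properties follow from those of $F$ and $G_i$.

(b) Extend $f(\cdot,x)$ by positive homogeneity to $\mathbb R^n_+$, and by $-\infty$ elsewhere. The extension is superlinear and upper semicontinuous, so it is the lower support function of $F(x)$ [18, Cor. 13.2.1]. If $L$ is a Lipschitz constant of $f$, then $F(x)+L|x-x'|\mathbf 1\subset F(x')$. □

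The next notion is a version, along segments, of Dolzhenko's porosity [8].

**Definition 2.3.** Let $E\subset\Delta$ be closed and $0<\theta<1$. We denote by $\operatorname{por}_\theta E$ the set of $\alpha\in E$ for which there are points $a_k\in\Delta$ with $a_k\to\alpha$ and
$$[a_k,\ (1-\theta)a_k+\theta\alpha]\cap E=\emptyset\qquad\text{for all }k.$$
Put $\operatorname{por}E=\bigcup_\theta\operatorname{por}_\theta E$. A subset of $\Delta$ is *thin* if it is covered by countably many sets $\operatorname{por}E_m$ with $E_m$ closed.

**Proposition 2.4.** *Thin sets are meagre. If $n=2$, they are Lebesgue null.*

*Proof.* The set $\operatorname{por}E$ lies in the boundary of the closed set $E$, which is nowhere dense. If $n=2$, then $\Delta$ is an interval and no point of $\operatorname{por}E$ is a density point of $E$. The Lebesgue density theorem applies. □

Section 4 uses two classical theorems.

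**Theorem 2.5** (Nikodym [17]). *There is a measurable set $\mathcal N\subset[0,1]^2$ of measure one such that through each of its points passes a line meeting $\mathcal N$ at that point only.*

**Theorem 2.6** (Jankov, von Neumann; see [16, Thm. 18.1]). *Let $K\subset\mathbb R^m$ be compact, and let $\Gamma\subset K\times\mathbb R^m$ be a Borel set projecting onto $K$. Then $\Gamma$ contains the graph of a Lebesgue measurable map defined on $K$.*

## 3. Necessary optimality conditions

Let $(\bar x,\bar h)$ be a weak local Pareto minimal point of $(P)$. Write $\bar h_i=\bar y_i/\bar z_i$ with $\bar y\in F(\bar x)$ and $\bar z_i\in G_i(\bar x)$. We fix USRCFs at $\bar x$ of the active $\varphi_j$ and of the functions $\pm\psi_l$, and bounded USRCFs of the functions $-\xi_i$. Put
$$\Lambda=\bigcup_{j:\ \varphi_j(\bar x)=0}\partial^*\varphi_j(\bar x)\ \cup\ \bigcup_{l\in J'}\big(\partial^*\psi_l(\bar x)\cup\partial^*(-\psi_l)(\bar x)\big).$$

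**Definition 3.1.** The *Abadie constraint qualification* (ACQ) holds at $\bar x$ if $\Lambda^-\subset T(C,\bar x)$.

The Guignard qualification of [11] is $T(C,\bar x)^-\subset\operatorname{cl}\operatorname{cone}\Lambda$. By polarity, it is equivalent to (ACQ) when $T(C,\bar x)$ is convex. In general it is too weak, as an example of the type studied in [1] shows.

**Example 3.2.** Let $C=\{x\in\mathbb R^2:x_1,x_2\ge0,\ x_1x_2=0\}$, and use gradients as convexificators. At the origin the Guignard qualification holds and $\operatorname{cone}\Lambda=-\mathbb R^2_+$. Take
$$F_1(x)=\{\exp(x_1-2x_2)\},\qquad F_2(x)=\{\exp(x_2-2x_1)\},\qquad G_1=G_2=\{1\}.$$
At each point of $C$ one objective is at least $1$, so $(0,\mathbf 1)$ is weakly Pareto minimal. However, every vector in $\operatorname{conv}\{(1,-2),(-2,1)\}-\mathbb R^2_+$ has coordinate sum at most $-1$. Hence inclusion (3.1) of [11] fails.

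As usual in fractional programming, we pass to differences. Put
$$e(x)=(\bar h_i\xi_i(x))_{i\in I},\qquad g(\alpha,x)=\sigma(\alpha,x)-\langle\alpha,e(x)\rangle,\qquad N=\{\alpha\in\Delta:g(\alpha,\bar x)=0\}.$$
We call the elements of $N$ the *supporting weights* at $(\bar x,\bar h)$. Let $L>0$ be a common Lipschitz constant near $\bar x$ of $e$ and of all the functions $\sigma(\alpha,\cdot)$ and $g(\alpha,\cdot)$.

**Lemma 3.3.**

(a) *We have $g(\cdot,\bar x)\le0$, and $N$ is nonempty, compact and convex. Every $\alpha\in N$ satisfies*
$$\langle\alpha,\bar y\rangle=\sigma_\alpha(\bar x),\qquad\alpha_i\bar h_i(\xi_i(\bar x)-\bar z_i)=0\quad(i\in I).$$

(b) *For all $x$ near $\bar x$, $\max_{\alpha\in\Delta}g(\alpha,x)\ge-L\operatorname{dist}(x,C)$.*

(c) *For each $d\in T(C,\bar x)$ there are $t_k\searrow0$ and $\alpha^k\in\Delta$ such that $\alpha^k\to\alpha^*\in N$ and $g(\alpha^k,\bar x+t_kd)\ge-o(t_k)$.*

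*Proof.* Let $x\in C$ be near $\bar x$. Suppose that some $y\in F(x)$ satisfies $y_i<e_i(x)$ for all $i$. Since $\bar h_i\ge0$, there are $z_i\in G_i(x)$ with $y_i/z_i<\bar h_i$, which contradicts minimality. Thus $F(x)$ misses the open set $e(x)-\operatorname{int}\mathbb R^n_+$, and so does the convex set $F_+(x)$. Separation gives $\alpha\in\Delta$ with $g(\alpha,x)\ge0$. The Lipschitz property now gives (b).

Next, $\bar y_i=\bar h_i\bar z_i\le e_i(\bar x)$, so
$$\sigma_\alpha(\bar x)\le\langle\alpha,\bar y\rangle\le\langle\alpha,e(\bar x)\rangle .$$
Together with (b), this shows that $N$ is the set of maximizers of the continuous concave function $g(\cdot,\bar x)$. For $\alpha\in N$ both inequalities are equalities. This proves (a).

For (c), choose $t_k$ with $\operatorname{dist}(\bar x+t_kd,C)=o(t_k)$, take $\alpha^k$ from (b), and pass to a convergent subsequence. Since $g(\alpha^k,\bar x)\ge-O(t_k)$, the limit belongs to $N$. □

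Given nonempty sets $A_\alpha\subset\mathbb R^p$, $\alpha\in N$, the *multiplier rule* for these sets is
$$0\in\operatorname{cl}\Big(\operatorname{conv}\bigcup_{\alpha\in N}\Big[A_\alpha+\sum_{i\in I}\alpha_i\bar h_i\,\partial^*(-\xi_i)(\bar x)\Big]+\operatorname{cone}\Lambda\Big).\tag{3.1}$$

**Lemma 3.4.** *Suppose that (ACQ) holds and (3.1) fails. Then there are a unit vector $d\in\Lambda^-\subset T(C,\bar x)$ and $c>0$ such that, with $\gamma_i=\bar h_i(-\xi_i)^+(\bar x;d)$,*
$$\sup_{x^*\in A_\alpha}\langle x^*,d\rangle+\langle\alpha,\gamma\rangle\le-c\qquad\text{for all }\alpha\in N.\tag{3.2}$$

*Proof.* Separate $0$ strictly from the closed convex set in (3.1). We obtain a unit vector $d$ and $c>0$ with $\langle\cdot,d\rangle\le-c$ on that set. Since the set is stable under addition of $\operatorname{cone}\Lambda$, we have $d\in\Lambda^-$. Definition 2.1, applied to $-\xi_i$, gives (3.2). □

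Let $R$ be any Lipschitz constant of $F$ near $\bar x$. For $x$ near $\bar x$, define the *truncated support functions*
$$\tau_\alpha(x)=\min\{\langle\alpha,y\rangle:\ y\in F_+(x),\ \|y-e(\bar x)\|_\infty\le R|x-\bar x|\}.$$
The minimum is over a compact set. This set is nonempty because $e(\bar x)\in F_+(\bar x)$ and $R$ is also a Lipschitz constant of $F_+$.

**Theorem 3.5.** *Let $(\bar x,\bar h)$ be a weak local Pareto minimal point of $(P)$ at which (ACQ) holds. For each $\alpha\in N$, let $A_\alpha$ be any USRCF of $\tau_\alpha$ at $\bar x$, bounded or not. Then (3.1) holds.*

*Proof.* Put $w(\alpha,x)=\tau_\alpha(x)-\langle\alpha,e(x)\rangle$. Then $w\ge g$ and $w(\alpha,\bar x)=0$. Every $y$ admitted in the definition of $\tau_\alpha(x)$ satisfies $\|y-e(x)\|_\infty\le(R+L)|x-\bar x|$. Therefore
$$|w(\alpha,x)-w(\beta,x)|\le(R+L)\,|x-\bar x|\sum_i|\alpha_i-\beta_i|.$$
Suppose that (3.1) fails. Take $d,c,\gamma$ from Lemma 3.4 and $t_k,\alpha^k,\alpha^*$ from Lemma 3.3(c). Then
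$$w(\alpha^*,\bar x+t_kd)\ge w(\alpha^k,\bar x+t_kd)-o(t_k)\ge-o(t_k).$$
Dividing by $t_k$ gives $\tau_{\alpha^*}^+(\bar x;d)+\langle\alpha^*,\gamma\rangle\ge0$, which contradicts (3.2). □

For product data the truncation has no effect, and we recover the corrected form of [11, Thm. 3.4].

**Corollary 3.6.** *Let $F=F_1\times\dots\times F_n$, and let each $\sigma_i=\inf F_i$ have a bounded USRCF at $\bar x$. If $(\bar x,\bar h)$ is a weak local Pareto minimal point at which (ACQ) holds, then there is $\alpha\in\Delta$ with*
$$0\in\sum_{i\in I}\alpha_i\operatorname{conv}\big[\partial^*\sigma_i(\bar x)+\bar h_i\partial^*(-\xi_i)(\bar x)\big]+\operatorname{cl}\operatorname{cone}\Lambda .$$
*Moreover, $\bar y_i=\sigma_i(\bar x)$ and $\bar h_i\bar z_i=\bar h_i\xi_i(\bar x)$ whenever $\alpha_i>0$.*

*Proof.* Here $F_+(x)=\prod_i[\sigma_i(x),\infty)$, and $N$ consists of the weights supported on $I_0=\{i:\sigma_i(\bar x)=e_i(\bar x)\}$. The two equalities hold for $i\in I_0$.

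For $i\in I_0$ we have $\sigma_i(x)\ge e_i(\bar x)-R|x-\bar x|$. Hence $\tau_\alpha=\sum_i\alpha_i\sigma_i$ near $\bar x$ for $\alpha\in N$, and we may take $A_\alpha=\sum_i\alpha_i\partial^*\sigma_i(\bar x)$. The convex hull in (3.1) is then the compact set
$$\operatorname{conv}\bigcup_{i\in I_0}\big[\partial^*\sigma_i(\bar x)+\bar h_i\partial^*(-\xi_i)(\bar x)\big].$$
So the closure can be moved onto $\operatorname{cone}\Lambda$, and the claim follows. □

The restriction to $\alpha_i>0$ is needed, as the constant data $F_1=\{1\}$, $F_2=[1,2]$, $G_i=\{1\}$ show at $\bar h=(1,2)$.

We now turn to the support functions themselves. By the *Clarke rule* we mean (3.1) with $A_\alpha=\partial^\circ\sigma_\alpha(\bar x)$. When $N=\{\alpha\}$, it reads
$$0\in\partial^\circ\sigma_\alpha(\bar x)+\sum_{i\in I}\alpha_i\bar h_i\operatorname{conv}\partial^*(-\xi_i)(\bar x)+\operatorname{cl}\operatorname{cone}\Lambda .$$

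**Theorem 3.7.** *There is a thin set $\mathcal E\subset\Delta$, depending only on $F$, such that the following statements hold at every weak local Pareto minimal point $(\bar x,\bar h)$ of $(P)$ satisfying (ACQ).*

(a) *If $N\setminus\mathcal E$ is dense in $N$, the Clarke rule holds. In particular, it holds if $N=\{\alpha\}$ with $\alpha\notin\mathcal E$, or if $N$ has nonempty interior in $\Delta$.*

(b) *If $n=2$, the Clarke rule holds unless $N=\{\alpha\}$ with $\alpha$ in the null set $\mathcal E$.*

(c) *Let $n=2$, and suppose that $\operatorname{dist}(\bar x+td,C)=o(t)$ as $t\searrow0$ for every $d\in\Lambda^-$, as happens when $C$ is convex. Then $\mathcal E$ can be replaced in (b) by a countable set depending only on $F$.*

*Proof.* Let $B\subset\mathbb R^p$ be an open ball with rational centre and radius, let $v\in\mathbb Q^p\setminus\{0\}$, and let $r\in\mathbb Q$. The set
$$E(B,v,r)=\{\lambda\in\Delta:\ \sigma(\lambda,x+tv)-\sigma(\lambda,x)\le rt\ \text{ whenever }t>0\text{ and }x,x+tv\in B\}$$
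is closed by Proposition 2.2. Let $\mathcal E$ be the union of the countably many sets $\operatorname{por}E(B,v,r)$. (Discarding boundaries of countably many closed sets is the device behind Fort's generic continuity theorem [10]. Concavity lets us discard less.)

Suppose that the Clarke rule fails, and take $d,c,\gamma$ from Lemma 3.4.

*Step 1. For each $\mu\in N$ there are a set $E=E(B,v,r)$ containing $\mu$, a neighborhood $W$ of $\mu$, and $t_0>0$ such that*
$$g(\lambda,\bar x+td)\le-ct/4\qquad\text{for all }\lambda\in E\cap W,\ 0<t<t_0.\tag{3.3}$$

Choose a rational $v\ne0$ with $L|v-d|\le c/8$. By (3.2),
$$\sigma_\mu^\circ(\bar x;v)\le-\langle\mu,\gamma\rangle-7c/8 .$$
So there is a rational $r$ with $\sigma^\circ_\mu(\bar x;v)<r<-\langle\mu,\gamma\rangle-3c/4$. By the definition of $\sigma_\mu^\circ$, we have $\mu\in E(B,v,r)$ for a sufficiently small rational ball $B\ni\bar x$.

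For small $t>0$, uniformly in $\lambda\in E$,
$$\sigma(\lambda,\bar x+td)-\sigma(\lambda,\bar x)\le t(r+c/8),\qquad-\langle\lambda,e(\bar x+td)-e(\bar x)\rangle\le t(\langle\lambda,\gamma\rangle+c/8).$$
Adding these inequalities to $g(\lambda,\bar x)\le0$ gives (3.3), with $W=\{\lambda:\langle\lambda-\mu,\gamma\rangle<c/4\}$.

*Step 2. The set $\mathcal E$ contains a homothetic copy of $N$ lying in $N$.*

Take $t_k,\alpha^k,\alpha^*$ from Lemma 3.3(c), and put $g_k=g(\cdot,\bar x+t_kd)$. Then $g_k\ge-Lt_k$ on $N$. Fix $\varepsilon\in(0,1)$ with $2\varepsilon L<c/4$. For $\beta\in N$, let
$$\mu=(1-\varepsilon)\alpha^*+\varepsilon\beta\in N,\qquad a_k=(1-\varepsilon)\alpha^k+\varepsilon\beta .$$
Then $a_k\to\mu$. Concavity gives $g_k(a_k)\ge-\varepsilon Lt_k-o(t_k)$. A second use of concavity gives, for large $k$,
$$g_k\ge-2\varepsilon Lt_k-o(t_k)>-ct_k/4\qquad\text{on }[a_k,(1-\varepsilon)a_k+\varepsilon\mu].$$
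Let $E$ and $W$ be associated with $\mu$ by Step 1. For large $k$ the segment lies in $W$, so by (3.3) it misses $E$. Thus $\mu\in\operatorname{por}E$, and we have proved that $(1-\varepsilon)\alpha^*+\varepsilon N\subset\mathcal E$.

This copy has nonempty interior relative to $N$, so $N\setminus\mathcal E$ is not dense in $N$. That proves the first assertion of (a). If $N$ has nonempty interior in $\Delta$, then $N\setminus\mathcal E$ is dense in $N$ by Proposition 2.4 and Baire's theorem. For $n=2$, the set $N$ is a point or has nonempty interior, and (b) follows.

*Step 3. Proof of (c).*

By (b), $N=\{\mu\}$. Take $E$ and $W$ from Step 1, and put
$$U_t=\{\lambda\in\Delta:g(\lambda,\bar x+td)>-ct/4\}.$$
By Lemma 3.3(b) and the assumption on $d$, the set $U_t$ is a nonempty interval for all small $t>0$. On $U_t$ we have $g(\lambda,\bar x)>-(L+c/4)t$, so $U_t$ shrinks to $\mu$ as $t\searrow0$. By (3.3), there is $t'>0$ such that $U_t$ lies in a single component of $\Delta\setminus E$ for each $t\in(0,t')$.

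A point of $U_t$ belongs to $U_s$ for all $s$ near $t$. Hence this component is locally constant in $t$, and so constant on $(0,t')$. The point $\mu\in E$ lies in its closure and is therefore one of its endpoints. The endpoints of the components of all the sets $\Delta\setminus E(B,v,r)$ form a countable set. □

**Remark 3.8.** A standard argument shows that (ACQ) cannot be weakened in Theorems 3.5 and 3.7, even for $n=1$. Let $d\in\Lambda^-\setminus T(C,\bar x)$ be a unit vector. For small $\varepsilon>0$, the point $\bar x$ is a local minimizer on $C$ of
$$f(x)=\max\{0,\ 1+(1-\varepsilon)|x-\bar x|-\langle d,x-\bar x\rangle\}.$$
Since $f^\circ(\bar x;d)=-\varepsilon$, the rule fails for $F=\{f\}$, $G_1=\{1\}$ and the USRCF $\partial^\circ f(\bar x)$.

**Example 3.9.** Let $n=2$, $C=\mathbb R$, $G_i=\{1\}$, $\bar h=(3,3)$ and $b(x)=(1-x,-1-x)$. Define
$$F(x)=\bar h+[-b(x),b(x)]\quad(0\le x\le1),$$
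with $F(x)=F(1)$ for $x\ge1$ and $F(x)=F(0)-x\mathbf 1$ for $x\le0$. Then
$$g(\alpha,x)=-|\alpha_1-\alpha_2-x|\quad(0\le x\le1),\qquad g(\alpha,x)=-|\alpha_1-\alpha_2|-x\quad(x\le0).$$
Since $\max_\alpha g(\alpha,x)\ge0$ near $0$, the point $(0,\bar h)$ is weakly locally Pareto minimal. Its only supporting weight is $\bar\alpha=(\frac12,\frac12)$.

Near $0$ we have $\sigma_{\bar\alpha}(x)=3-x$, so the Clarke rule fails. The same example shows that the formula for a supremum recalled in [11, Prop. 2.14] is not valid for coupled data without further hypotheses.

With $R=1$, we have $\tau_{\bar\alpha}(x)=3-x$ for $x\le0$, and $3-x^2/(1-x)\le\tau_{\bar\alpha}(x)\le3$ for $0\le x<1$. Thus $\{-1,0\}$ is a USRCF of $\tau_{\bar\alpha}$ at $0$, in agreement with Theorem 3.5.

## 4. Sharpness of the exceptional sets

Call $\alpha\in\Delta$ *exceptional* for $(P)$ if there is a weak local Pareto minimal point at which (ACQ) holds, $N=\{\alpha\}$, and the Clarke rule fails. By Theorem 3.7, the exceptional weights form a thin set.

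In this section $n\ge2$, $G_i=\{1\}$, $\partial^*(-\xi_i)=\{0\}$, and $x=(u,t)\in\mathbb R^q\times\mathbb R$. A function $s(\lambda,u,t)$ on $\Delta\times\mathbb R^q\times\mathbb R$ is *admissible* if it is concave and continuous in $\lambda$, Lipschitz in $(u,t)$ uniformly in $\lambda$, and bounded for $|t|\le2$. We say that $s$ *carries $\alpha$ at $\bar u$* if:

- $s(\lambda,\bar u,0)\le0$ for all $\lambda$, with equality exactly at $\lambda=\alpha$;
- $t\mapsto s(\alpha,u,t)+t$ is nonincreasing for every $u$.

Put $Z(s)=\{x:\max_\lambda s(\lambda,x)\ge0\}$.

**Lemma 4.1.** *Let $E\subset\Delta$, $M\ge2$, and $\varepsilon_k>0$ for $k\ge1$. Let $b_k:\Delta\times\mathbb R^q\to\mathbb R$ be bounded, concave and continuous in $\lambda$, and Lipschitz in $u$ uniformly in $\lambda$. Suppose that $b_k\le M$ everywhere and $b_k\le0$ on $E\times\mathbb R^q$. Put $m_k=\min\{0,b_k+M\}$.*

*Then there are a strictly decreasing sequence $t_k\to0$ with $t_k\le\varepsilon_k$ and an admissible function $s$ with the following properties, where $\delta_k=t_k-t_{k+1}$.*

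(a) *For $t\le0$, $s(\lambda,u,t)=\sum_k\delta_km_k(\lambda,u)-t$.*

(b) *For $\lambda\in E$, the function $t\mapsto s(\lambda,u,t)+t$ is nonincreasing.*

(c) *If $b_j(a,u)\ge-M$ for all $j<k$ and $b_k(a,u)\ge2$, then $s(a,u,\pm t_k)\ge0$.*

(d) *If in addition $b_{k+1}(a,u)\ge2$, then $s(a,u,t)\ge0$ for $t_{k+1}\le t\le t_k$.*

*Proof.* Let $B_k\ge1$ bound both $|b_k|$ and its Lipschitz constant in $u$. It then bounds the same quantities for $m_k$. Choose $0<t_k\le\varepsilon_k$ with $t_{k+1}B_{k+1}\le t_k/8$. Then $t_{k+1}\le t_k/8$ and
$$\sum_{j>k}\delta_jB_j\le t_k/7.\tag{4.1}$$
Let $\omega_k(t)=\min\{\delta_k,\max\{0,t-t_{k+1}\}\}$, and define
$$s=\sum_k\big[\omega_k(t)\,b_k+(\delta_k-\omega_k(t))\,m_k\big]-t .$$
Each summand is concave in $\lambda$. By (4.1), the series converges uniformly and is bounded and Lipschitz in $u$. Since $b_k-m_k=\max\{b_k,-M\}$, we also have
$$s=\sum_k\delta_km_k+\sum_k\omega_k(t)\max\{b_k,-M\}-t.\tag{4.2}$$
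The functions $\omega_k$ increase on nonoverlapping intervals, so $s$ is $(M+1)$-Lipschitz in $t$. Thus $s$ is admissible, and (4.2) gives (a) and (b).

Under the assumptions of (c), $m_j(a,u)=0$ for $j\le k$. By (4.1),
$$s(a,u,t_k)\ge2\delta_k-\frac{t_k}7-t_k>0,\qquad s(a,u,-t_k)\ge-\frac{t_k}7+t_k>0 .$$
For (d), apply (c) with $k+1$ in place of $k$. By (4.2), the slope of $s(a,u,\cdot)$ on $[t_{k+1},t_k]$ is at least $1$. □

**Lemma 4.2.** *Let $s^1,s^2,\dots$ be admissible functions with the same $q$. There are a Lipschitz mapping $F:\mathbb R^{q+1}\rightrightarrows\mathbb R^n_+$ with nonempty closed convex values and a closed set $Z\subset\mathbb R^{q+1}$ with the following properties. Suppose that $s^m$ carries $\alpha$ at $\bar u$, and let $\bar x=(\bar u,4m)$. Then:*

(a) *the set $Z$ coincides with $Z(s^m)+(0,4m)$ near $\bar x$;*

(b) *if $C$ coincides with $Z$ near $\bar x$, then $(\bar x,\mathbf 1)$ is a weak local Pareto minimal point with $N=\{\alpha\}$;*

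(c) *$0\notin\partial^\circ\sigma_\alpha(\bar x)$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Choose $c_m>0$ so that $c_m\chi(t)s^m$ is $1$-Lipschitz in $(u,t)$ and bounded by $1$ in absolute value. Put
$$s(\lambda,u,t)=\sum_mc_m\,\chi(t-4m)\,s^m(\lambda,u,t-4m),\qquad Z=Z(s).$$
Let $F$ be given by Proposition 2.2(b) with $f=1+s$. Near $\bar x$, the function $s$ is a positive multiple of a translate of $s^m$. This gives (a).

Since $s(\cdot,\bar x)\le0$, we have $\mathbf 1\in F(\bar x)$. For $\bar h=\mathbf 1$ we have $g=s$, so $N=\{\alpha\}$. If $x\in Z$, some $\lambda\in\Delta$ satisfies $\langle\lambda,y\rangle\ge1$ for all $y\in F(x)$. Hence $F(x)$ misses $\mathbf 1-\operatorname{int}\mathbb R^n_+$, which proves (b).

Finally, $\sigma_\alpha^\circ(\bar x;(0,1))\le-c_m<0$, which proves (c). □

**Theorem 4.3.** *Let $n\ge2$. A set $S\subset\Delta$ consists of exceptional weights of some problem $(P)$ if and only if it is thin. The problem can be chosen with $p=2$, $G_i=\{1\}$ and one inequality constraint.*

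*Proof.* Necessity follows from Theorem 3.7. Conversely, a thin set is covered by countably many sets $\Pi=\operatorname{por}_\theta E$, because $\operatorname{por}_\theta E$ grows as $\theta$ decreases. For each such nonempty $\Pi$ we construct an admissible $s$, with $q=1$, such that
$$\text{every }\alpha\in\Pi\text{ is carried at some }\bar u\text{ with }T(Z(s),(\bar u,0))=\mathbb R^2.\tag{4.3}$$
This suffices. Indeed, apply Lemma 4.2 and describe $C=Z$ by the constraint $\operatorname{dist}(x,Z)^2\le0$, with USRCF $\{0\}$. At the resulting points, $\Lambda^-=\mathbb R^2=T(C,\bar x)$, and the Clarke rule fails by Lemma 4.2(c).

Put $M=2/\theta$.

*Step 1. Let $\alpha\in\Pi$, and let $W$ be a convex open neighborhood of $\alpha$ in $\Delta$. There are a point $a\in\Delta$ and a continuous concave function $b\le2$ on $\Delta$ such that*
$$b\le0\text{ on }E,\qquad b(a)=2,\qquad b(\alpha)>-M,\qquad\{b\ge-M\}\subset W.$$

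Choose $a\in W$ such that $[a,(1-\theta)a+\theta\alpha]$ misses $E$. Let $\ell$ be affine with $\ell(\alpha)=0$ and $\ell(a)=1$. Put
$$b(\lambda)=2+M\min\{0,\ell(\lambda)-1\}-\kappa\operatorname{dist}(\lambda,[\alpha,a]).$$
Then $b(a)=2$ and $b(\alpha)=2-M$. Also $b\le0$ wherever $\ell\le1-\theta$. The compact set $E\cap\{\ell\ge1-\theta\}$ misses $[\alpha,a]$, and $[\alpha,a]\subset W$. So the remaining two requirements hold for large $\kappa$.

*Step 2. A tree of such functions.*

We define convex open sets $W_\nu\subset\Delta$ meeting $\Pi$, indexed by finite sequences $\nu$ of positive integers. Start with $W_\emptyset=\Delta$. Given $W_\nu$ with $\nu$ of length $h$, apply Step 1 to each $\alpha\in\Pi\cap W_\nu$. As $W$, take the intersection of $W_\nu$ with the open ball of radius $1/(h+1)$ about $\alpha$.

Countably many of the resulting open sets $\{b>-M\}$ cover $\Pi\cap W_\nu$. Index them by the children $\nu'$ of $\nu$, with repetitions if necessary, and denote the corresponding objects by $W_{\nu'}$, $a_{\nu'}$, $b_{\nu'}$. Thus
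$$a_{\nu'}\in W_{\nu'}=\{b_{\nu'}>-M\}\subset W_\nu,\qquad\operatorname{diam}\{b_{\nu'}\ge-M\}\le\frac2{h+1}.$$
Each $\alpha\in\Pi$ belongs to $W_\nu$ for all $\nu$ on some infinite branch.

Next choose nondegenerate compact intervals $I_\nu$ and Lipschitz functions $\rho_\nu:\mathbb R\to[0,1]$ with $\rho_\nu=1$ on $I_\nu$. We require that the functions attached to the children of $\nu$ have disjoint supports, contained in the middle third of $I_\nu$. Incomparable nodes then have disjoint supports.

Enumerate the nonempty sequences as $\nu_1,\nu_2,\dots$, with ancestors before descendants. Apply Lemma 4.1 to
$$b_k(\lambda,u)=\rho_{\nu_k}(u)\,b_{\nu_k}(\lambda),\qquad\varepsilon_k=|I_{\nu_k}|/k .$$

*Step 3. Verification of (4.3).*

Let $u\in I_{\nu_k}$ and $j<k$. If $\nu_j$ is an ancestor of $\nu_k$, then $b_j(a_{\nu_k},u)>-M$. Otherwise the two nodes are incomparable and $b_j(\cdot,u)=0$. Since $b_k(a_{\nu_k},u)=2$, Lemma 4.1(c) gives
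$$I_{\nu_k}\times\{-t_k,t_k\}\subset Z(s).\tag{4.4}$$

Given $\alpha\in\Pi$, take a branch along which $\alpha\in W_\nu$, and let $\bar u$ be the common point of its intervals. Nodes off this branch contribute nothing to $s(\cdot,\bar u,0)$. By Lemma 4.1(a), $s(\lambda,\bar u,0)\le0$, with equality exactly when $b_\nu(\lambda)\ge-M$ along the whole branch. This happens exactly when $\lambda=\alpha$. By Lemma 4.1(b), $s$ carries $\alpha$ at $\bar u$.

For $\nu_k$ on the branch, $I_{\nu_k}$ contains the interval of radius $kt_k/3$ about $\bar u$. By (4.4), the contingent cone to $Z(s)$ at $(\bar u,0)$ contains every direction with nonzero second coordinate. Being closed, it equals $\mathbb R^2$. □

The feasible set in this construction may be irregular. The next theorem shows that, from three objectives on, failure on a set of full measure needs no constraints at all.

**Theorem 4.4.** *Consider problems with $C=\mathbb R^n$, $G_i=\{1\}$, and $F$ globally Lipschitz with closed convex values.*

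(a) *If $n=2$, every countable subset of $\Delta$ consists of exceptional weights of one such problem.*

(b) *If $n\ge3$, there is such a problem for which almost every $\alpha\in\Delta$ is exceptional.*

*Proof.* Regard $\Delta$ as a subset of $\mathbb R^{n-1}$. Call a nonempty compact set $E\subset\Delta$ *accessible* if there are $r>0$ and a continuous field of unit vectors $v$ on $E$ such that
$$(y,\ y+rv(y)]\subset\Delta\setminus E\qquad\text{for all }y\in E.$$

*Step 1. If $E$ is accessible, there is an admissible $s$, with $q=n-1$, which carries each $y\in E$ at $\bar u=y$, and for which $Z(s)$ is a neighborhood of $E\times\{0\}$.*

For $y\in E$, put $a_k(y)=y+2^{-k}rv(y)$ and $\ell_{k,y}(\lambda)=2^k\langle\lambda-y,v(y)\rangle/r$. For $k\ge1$, define the concave function
$$b_{k,y}(\lambda)=3+6\min\{0,\ell_{k,y}(\lambda)-1\}-\kappa_k\operatorname{dist}(\lambda,[y,a_{k-1}(y)]).$$
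It is at most $3$, and it is nonpositive where $\ell_{k,y}\le\frac12$. On the compact set $\{(y,\lambda)\in E\times E:\ell_{k,y}(\lambda)\ge\frac12\}$, the distance above is continuous and positive. We can therefore fix $\kappa_k\ge k$ so that $b_{k,y}\le0$ on $E$ for every $y\in E$. Moreover,
$$b_{k,y}(a_k(y))=b_{k,y}(a_{k-1}(y))=3,\qquad b_{k,y}\ge-3\ \text{ on }[y,a_{k-1}(y)].\tag{4.5}$$

The function $(y,\lambda)\mapsto b_{k,y}(\lambda)$ is uniformly continuous on $E\times\Delta$. Take finitely many Lipschitz functions $\rho_i\ge0$ on $\mathbb R^{n-1}$, supported in small balls about points $y_i\in E$, with $\sum_i\rho_i\le1$ everywhere and $\sum_i\rho_i=1$ on $E$. If the balls are small enough, then $b_k(\lambda,u)=\sum_i\rho_i(u)b_{k,y_i}(\lambda)$ satisfies
$$|b_k(\lambda,y)-b_{k,y}(\lambda)|\le1\qquad(\lambda\in\Delta,\ y\in E).\tag{4.6}$$
Lemma 4.1 applies with $M=4$ and $\varepsilon_k=1$. Let $s_0$ be the resulting function, and fix $y\in E$.

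By (4.5) and (4.6), $m_k(y,y)=0$ for all $k$. For $\lambda\ne y$ we have $b_k(\lambda,y)\to-\infty$, so $m_k(\lambda,y)<0$ for large $k$. Hence $s_0$ carries $y$ at $y$, and $s_0(y,y,t)=-t\ge0$ for $t\le0$.

The point $a_k(y)$ lies on $[y,a_{j-1}(y)]$ for all $j\le k+1$. By (4.5) and (4.6), Lemma 4.1(d) applies at $(a_k(y),y)$ for every $k\ge1$. Consequently,
$$\max_\lambda s_0(\lambda,y,t)\ge0\qquad\text{for all }y\in E,\ t\le t_1 .$$
Let $L_0$ be a Lipschitz constant of $s_0$ in $u$. Then $s=s_0+L_0\min\{1,\operatorname{dist}(u,E)\}$ has the required properties.

*Step 2. Proof of (a).*

By Step 1 and Lemma 4.2, any countable union of accessible sets consists of exceptional weights of one unconstrained problem. Here $\Lambda=\emptyset$, and (ACQ) holds trivially. Singletons are accessible, so (a) follows.

*Step 3. Proof of (b).*

It remains to cover almost all of $\Delta$ by countably many accessible sets. With $\mathcal N$ as in Theorem 2.5, the set
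$$X=(\mathcal N\times[0,1]^{n-3})\cap\operatorname{int}_{\mathbb R^{n-1}}\Delta$$
has full measure in $\Delta$. Through each of its points passes a line meeting $X$ at that point only. Up to a null set, $X$ is a countable union of compact sets $K$.

For such a $K$, let $\Gamma$ be the set of pairs $(y,v)$ with $y\in K$, $|v|=1$ and $(y,y+v]\cap K=\emptyset$. This set projects onto $K$. It is Borel, because for each $j$ the condition $[y+v/j,\,y+v]\cap K=\emptyset$ is open. Theorem 2.6 gives a measurable selection $v$.

By Lusin's theorem, almost all of $K$ is covered by countably many compact sets $E\subset K$ on which $v$ is continuous. Each of them is accessible, with $r=\min\{1,\operatorname{dist}(K,\mathbb R^{n-1}\setminus\Delta)\}$. □

## 5. Conclusion

Under the Abadie qualification, the multiplier rule of [11] extends to coupled numerators with convex upper hulls. With truncated support functions it holds at every weak local Pareto minimal point. With the Clarke subdifferentials of the ordinary support functions it needs no semicontinuity hypothesis outside a thin set of weights, in the sense of Theorem 3.7, and the class of thin sets is optimal. For unconstrained problems the exceptional weights are countable with two objectives, and can have full measure with three.

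Two questions are left open: the case of coupled denominators, and an exact description of the exceptional sets of unconstrained problems when $n\ge3$.
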